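# Envelope Theorems of Higher Order in Convex Vector Programming without Nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite-dimensional parametric programs whose data are of class $C^k$, $k\ge2$, and convex in the decision variable, under Slater's condition and with nonempty bounded solution sets. Neither uniqueness nor any second order condition is assumed. At every parameter and in every direction, the one-sided Taylor coefficients of the optimal value exist up to order $k-1$, or up to the first one that equals $-\infty$. The optimal value is of class $C^{k-1}$ on a dense open set, whatever the number of variables, constraints and parameters, and of class $C^\infty$ on such a set if the data are $C^\infty$. For vector programs and $k\ge3$, it follows that the $T$-perturbation map is single-valued and tangentially regular on a dense open set of weights and parameters. There its derivative is the derivative of the Lagrange premultiplier with respect to the weight. For every even $k$, the loss of one derivative cannot be avoided.

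**Key words:** Envelope Theorem; Convex Vector Programming; Tangential Regularity; Curve Selection; Shadow of a Convex Body.

## 1 Introduction

The envelope theorem expresses the rate of change of an optimal value through a Lagrange multiplier. For convex programs, Gol'shtein [10] showed that a directional version holds at every parameter, even if solutions and multipliers are not unique. Higher derivatives have usually required much more. They exist under the nondegeneracy conditions of Fiacco [7], and second order expansions are available under growth conditions, as in Bonnans and Ioffe [5] and Bonnans and Shapiro [6]. Without such conditions the geometric literature gives warnings. Kiselman [12] proved that the plane shadow of a convex body in $\mathbb R^3$ with $C^{2,1}$ boundary is twice differentiable, but need not be $C^2$ even when the body is $C^\infty$. Boman [4] and Sedykh [18] found further losses of smoothness. Alexandrov's theorem, recently extended to Banach spaces by Wang [19], supplies second derivatives at many points, but neither their continuity nor higher ones.

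In vector programming the difficulty already appears at first order. Following Balbás, Fernández and Jiménez Guerra [2], García and Melguizo Padial [8] studied the set $\Phi(p)$ of values of the solutions that minimize $Tf$, for a positive operator $T$. They showed that the derivative of $\Phi$ involves both a multiplier and the derivative of that multiplier. Their theorem assumes a differentiable selection of solutions and a derivable or tangentially regular dual map. Klemenc and Scagliotti [13] proved that $\Phi(p)$ has at most one point for almost every weight, and Giovannelli, Raimundo and Vicente [9] differentiated with respect to the weight at nondegenerate solutions. This leaves the question of whether the regularity postulated in [8] can be deduced from the data.

We answer it for finite-dimensional convex programs with $C^k$ data, Slater's condition and nonempty bounded solution sets. Gol'shtein's theorem extends to all orders $j\le k-1$: the only possible obstruction is a coefficient equal to $-\infty$ (Theorem 3.2). On a dense open set there is no obstruction, and the optimal value is $C^{k-1}$ (Theorem 3.5). Hence $C^3$ data make the perturbation map and the scalar premultiplier tangentially regular on a dense open set of weights and parameters (Theorem 3.6), while $C^2$ data do not (Example 3.10). In particular, every shadow of a $C^k$ convex body is $C^{k-1}$ on a dense open part of its boundary. To our knowledge these results are new. Unlike [8], they are confined to finite dimensions, and they need convexity (Example 3.9).

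The proofs rest on successive rescalings of the decision space by integer powers of the parameter increment. Each rescaling produces a convex polynomial, and such a polynomial either attains its minimum or decreases linearly along a line (compare [3]). One outcome is a curve selection lemma in the spirit of [14] that needs neither analyticity nor fractional powers.

Section 2 fixes the problem and collects the tools. Section 3 proves the theorems and ends with the examples.

## 2 Notation and preliminaries

### 2.1 Definition of the problem

Let $Y=\mathbb R^m$ be ordered by a closed, convex and pointed cone $Y_+$. Let $\mathcal T\subset Y^*$ be the open set of functionals that are positive on $Y_+\setminus\{0\}$. Given an open set $V\subset\mathbb R^d$ and maps $f:\mathbb R^n\times V\to Y$ and $g:\mathbb R^n\times V\to\mathbb R^N$, consider
$$\operatorname{Min} f(x,p),\qquad g(x,p)\le0. \tag{$1_p$}$$
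A feasible point is *$T$-optimal* if it minimizes $Tf(\cdot,p)$. The *$T$-perturbation map* is
$$\Phi(T,p)=\{f(x,p): x\text{ is }T\text{-optimal for }(1_p)\}.$$

We first work with a scalar program
$$\operatorname{Min}\varphi(x,p),\qquad g(x,p)\le0, \tag{$2_p$}$$
with optimal value $v(p)$ and solution set $S(p)$. Throughout, $2\le k\le\infty$, and $\infty-1=\infty$.

**Hypothesis 2.1.**

(a) *The functions $\varphi,g_1,\dots,g_N$ are of class $C^k$ and convex in $x$.*

(b) *For each $p$ there is $\hat x$ with $g_i(\hat x,p)<0$ for all $i$.*

(c) *For each $p$ the set $S(p)$ is nonempty and bounded.*

We say that $(1_p)$ satisfies Hypothesis 2.1 if the program with objective $Tf$ and parameter $(T,p)\in\mathcal T\times V$ does. Its value is denoted by $v(T,p)$.

Under Hypothesis 2.1, $v$ is continuous and $S$ is locally bounded with closed graph [11]. The set $\mathcal M(p)$ of Lagrange multipliers is nonempty, compact, convex and common to all solutions. Gol'shtein's formula ([10], [6, Section 4.3]) reads
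$$v'(p;q)=\min_{x\in S(p)}\ \max_{\lambda\in\mathcal M(p)}\ \partial_p(\varphi+\lambda g)(x,p)\,q. \tag{1}$$

### 2.2 Some tools

The contingent derivative $D$ and the Clarke derivative $C$ of a set-valued map are defined by the corresponding tangent cones to its graph. The map is *tangentially regular* at a point of its graph if they agree [1]. A $C^1$ map is tangentially regular, and both derivatives equal its differential. Conversely, a locally Lipschitz map $\mathbb R\to\mathbb R^m$ is strictly differentiable wherever it is tangentially regular. Indeed, its contingent cone contains some vector $(1,a)$, and membership of $(1,a)$ in the Clarke cone forces all nearby difference quotients to tend to $a$.

The following facts on convex polynomials are classical.

**Lemma 2.2.** *Let $\Pi$ be a convex polynomial on $\mathbb R^r$ of degree at most $k<\infty$.*

(i) *If $\Pi$ is bounded above on a half-line of direction $z$, there is $c\ge0$ such that $\Pi(\zeta+sz)=\Pi(\zeta)-cs$ for all $\zeta$ and $s\in\mathbb R$.*

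(ii) *Either $\Pi(\zeta+sz)\equiv\Pi(\zeta)-s$ for some $z$, or $\Pi$ has a minimizer. If $0$ is a minimizer, there are an orthogonal projection $\pi$ and $c>0$ such that $\Pi=\Pi\circ\pi$ and $\Pi(\zeta)-\Pi(0)\ge c|\pi\zeta|^k$ for $|\pi\zeta|\le1$.*

*Proof.* Statement (i). A convex polynomial in one variable that is bounded above on a half-line is affine. If $\zeta_0$ lies on the given line, then $2\Pi(\zeta+sz)\le\Pi(2\zeta-\zeta_0)+\Pi(\zeta_0+2sz)$. So $\Pi$ is affine, with the same slope, on every parallel line.

Statement (ii). Suppose that (i) always gives $c=0$. The directions $z$ in (i) then form a subspace; let $\pi$ be the projection onto its orthogonal complement. On the range of $\pi$ the polynomial has no recession direction, so it is coercive. Its minimizer there is unique, since a polynomial that is constant on a segment is constant on the line through it.

Let $0$ be this minimizer. For a unit vector $z$ in the range, $h(s)=\Pi(sz)-\Pi(0)$ is nondecreasing on $[0,1]$, and $h(1)$ is bounded below by a positive constant. Equivalence of norms on polynomials of degree at most $k$ gives $h(1)\le C_k s^{-k}\max_{[0,s]}h=C_ks^{-k}h(s)$. ∎

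**Lemma 2.3.** *Let $u$ be continuous near a closed ball $\overline O\subset\mathbb R^d$, and let $j\ge1$. Suppose that for each $w\in\{0,\dots,j\}^d$ and $p\in O$ we have $u(p+tw)=Q_{p,w}(t)+o(|t|^j)$, uniformly in $p$, where the $Q_{p,w}$ are polynomials of degree at most $j$ with uniformly bounded coefficients. Then $u\in C^j(O)$.*

*Proof.* For $i\le j$, the $i$-th difference quotients of $u$ along $w$ converge uniformly. Hence the distribution $(w\cdot\nabla)^iu$ is continuous. These operators span all partial derivatives of order $i$, because a polynomial of degree at most $j$ that vanishes on the grid is zero. ∎

## 3 Sensitivity Analysis

We begin by replacing a sequence of approximate solutions of convex inequalities with a polynomial curve.

**Proposition 3.1.** *Let $0\le j<k<\infty$. Let $h_1,\dots,h_M$ be $C^k$ functions of $(x,t)\in\mathbb R^n\times(-t_0,t_0)$, convex in $x$. Suppose that $t_\nu\downarrow0$, $x_\nu\to\bar x$ and $h_i(x_\nu,t_\nu)\le o(t_\nu^j)$ for all $i$. Then there is a polynomial curve $\xi$ of degree at most $j$ with $\xi(0)=\bar x$ and*
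$$h_i(\xi(t),t)\le O(t^{j+1})\quad\text{as }t\downarrow0,\qquad i=1,\dots,M.$$

*Proof.* We pass to subsequences without relabelling.

*Step 1: coordinates adapted to the sequence.* Consider representations
$$x_\nu=\xi(t_\nu)+L(t_\nu)e_\nu+O(t_\nu^k),\qquad e_\nu\in\mathbb R^r,\qquad t_\nu e_\nu\to0. \tag{2}$$
Here $\xi$ is a polynomial curve with $\xi(0)=\bar x$, and $L$ is a polynomial matrix whose $i$-th column $L_i$ is divisible by $t^{a_i}$, with $1\le a_i\le k$. One such representation is given by $\xi=\bar x$ and $L=tI$.

Suppose that $\ell(e_\nu)$ has a bounded subsequence for some nonzero linear form $\ell$. Among the indices with $\ell_s\ne0$, choose one with largest $a_s$. Normalize $\ell_s=1$ and assume $\ell(e_\nu)\to c$. The identity
$$Le=cL_s+\sum_{i\ne s}(L_i-\ell_iL_s)e^i+(tL_s)\,\frac{\ell(e)-c}{t}$$
gives a new representation, in which $a_s$ has increased by one and the other $a_i$ are unchanged. If $a_s$ becomes $k+1$, we absorb that column into the remainder.

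The sum $\sum_i(k+1-a_i)$ decreases at each step, so the process stops. We then have (2), possibly with $r=0$, and $|\ell(e_\nu)|\to\infty$ for every $\ell\ne0$.

Take a limit of $e_\nu/|e_\nu|$ as first basis vector, project onto its orthogonal complement, and repeat. In the resulting coordinates,
$$e_\nu^s\to+\infty\quad(1\le s\le r),\qquad e_\nu^{s+1}=o(e_\nu^s)\quad(1\le s<r). \tag{3}$$
Since $j<k$, we may discard the remainder in (2).

*Step 2: the leading polynomials.* Fix $i$ and put $H(\zeta,t)=h_i(\xi(t)+L(t)\zeta,t)$. As $L(0)=0$, Taylor's formula at $(\bar x,0)$ expands $H$ and $\nabla_\zeta H$ in powers of $t$ up to order $k$, with coefficients polynomial in $\zeta$.

Let $l\le j$ be the first power whose coefficient $\Pi$ in $H$ is not constant. If there is none, put $l=j+1$. In both cases there is a polynomial $Q$ of degree less than $l$ such that $H=Q(t)+O(t^l)$ and $\nabla_\zeta H=O(t^l)$ for fixed $\zeta$. If $l\le j$, then moreover
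$$H=Q(t)+t^l\Pi(\zeta)+O(t^{l+1}),\qquad \nabla_\zeta H=t^l\nabla\Pi(\zeta)+O(t^{l+1}),$$
and $\Pi$ is convex, being a limit of convex functions.

By convexity,
$$H(\zeta,t_\nu)+\nabla_\zeta H(\zeta,t_\nu)\cdot(e_\nu-\zeta)\le H(e_\nu,t_\nu)\le o(t_\nu^j). \tag{4}$$
Since $e_\nu=o(1/t_\nu)$, this gives $Q(t_\nu)\le o(t_\nu^{l-1})$. Hence $Q=0$, or the lowest coefficient of $Q$ is negative. If $Q\ne0$ or $l=j+1$, it follows that $H(\zeta,t)\le O(t^{j+1})$ for every $\zeta$.

There remains the case $Q=0$, $l\le j$. Dividing (4) by $t_\nu^l$, we see that $\nabla\Pi(\zeta)\cdot e_\nu$ is bounded above for each $\zeta$. Let $\zeta_s$ be the first variable on which $\Pi$ depends. By (3), $\partial_s\Pi\le0$ everywhere. Lemma 2.2(i) yields
$$\Pi(\zeta)=-c\,\zeta_s+\Pi'(\zeta_{s+1},\dots,\zeta_r),\qquad c>0.$$

*Step 3: the curve.* Choose $\zeta_r,\zeta_{r-1},\dots,\zeta_1$ successively so large that all the polynomials arising in the last case are negative at $\zeta$. For those indices $H(\zeta,t)<0$ for small $t>0$. Thus $\xi(t)+L(t)\zeta$ satisfies all the required inequalities. Truncating it at degree $j$ changes each $h_i$ by $O(t^{j+1})$. ∎

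Our first theorem holds at every parameter. For $j=1$ its coefficient is given by (1).

**Theorem 3.2.** *Assume Hypothesis 2.1. Let $t\mapsto p(t)\in V$ be a $C^k$ curve defined near $0$, and let $1\le j<k$. Suppose that $v(p(t))=Q(t)+o(t^{j-1})$ as $t\downarrow0$, with $Q$ a polynomial of degree less than $j$; for $j=1$ this always holds. Then*
$$c_j=\lim_{t\downarrow0}\frac{v(p(t))-Q(t)}{t^j}$$
*exists in $[-\infty,+\infty)$. It is the infimum of the real numbers $c$ for which some polynomial curve $\xi$ of degree at most $j$, with $\xi(0)\in S(p(0))$, satisfies*
$$g(\xi(t),p(t))\le O(t^{j+1}),\qquad \varphi(\xi(t),p(t))\le Q(t)+ct^j+O(t^{j+1}). \tag{5}$$
*If $c_j$ is finite, the infimum is attained.*

Thus the expansion continues up to order $k-1$ unless a coefficient equals $-\infty$. Each coefficient $c_j$ is determined by the derivatives of order at most $j$ of the data at the solutions.

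*Proof.* We may assume $k<\infty$. Let $\underline c$ and $\overline c$ be the lower and upper limits of the quotient. If a bounded curve violates the constraints by $O(t^i)$, $i\ge1$, its convex combination with a Slater point, with a suitable weight $O(t^i)$, is feasible. The objective changes by $O(t^i)$. In particular, (5) implies $\overline c\le c$.

Solutions at $p(t)$ are bounded and cluster in $S(p(0))$. Apply Proposition 3.1, with $j-1$ in place of $j$, to the functions $\varphi-Q$ and $g_i$. We get $v(p(t))\le Q(t)+O(t^j)$, so $\overline c<+\infty$.

Let $c\ge\underline c$ be real. Along some sequence $t_\nu\downarrow0$, a convergent sequence of solutions satisfies $\varphi-Q-ct^j\le o(t^j)$ and $g\le0$. Proposition 3.1 gives a curve satisfying (5). Hence $\overline c\le c$ for every such $c$, and all the assertions follow. ∎

The value $-\infty$ does occur: $\min_x(x^4-4tx)=-3|t|^{4/3}$ has $c_2=-\infty$. To show that it is exceptional, we first remove the constraints. For a closed ball $U$, let $2U$ be the concentric ball of double radius.

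**Proposition 3.3.** *Assume Hypothesis 2.1. Every ball in $V$ contains an open ball $O$ with the following property. There are a closed ball $U\subset\mathbb R^r$, $r\le n$, and a function $F(x,p)$, of class $C^k$ and convex in $x$ on a neighbourhood of $2U\times\overline O$, such that $F\ge v$ and*
$$\Sigma(p):=\{x\in U:F(x,p)=v(p)\}\ne\emptyset\qquad(p\in\overline O).$$

*Proof.* Shrink the given ball so that a fixed closed ball $B\subset\mathbb R^n$ contains in its interior all the solutions and a common Slater point. For $I\subset\{1,\dots,N\}$, let $v_I(p)$ be the minimum of $\varphi(\cdot,p)$ over the points of $B$ with $g_i\le0$ for $i\in I$. Each $v_I$ is continuous.

Choose a minimal $I$ such that $\{v=v_I\}$ has an interior point. After shrinking again, $v=v_I$ everywhere and $v\neq v_J$ everywhere for all $J\subsetneq I$.

Fix $p_0$ and $x_0\in S(p_0)$. Then $x_0$ also solves the program defining $v_I(p_0)$. By the Kuhn–Tucker and Carathéodory theorems, it has a multiplier whose support $J\subset I$ indexes linearly independent gradients. This implies $v_J(p_0)=v(p_0)$, so $J=I$. We can therefore split the coordinates as $x=(y,u)$, with $\partial_yg_I$ invertible at $(x_0,p_0)$. Put
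$$F(u,p)=\inf\{\varphi(y,u,p):(y,u)\in B,\ g_I(y,u,p)\le0\}.$$
This function is convex in $u$, and its minimum over $u$ is $v(p)$.

Near $(u_0,p_0)$, solve $g_I=0$ as $y=\psi(u,p)$. The multiplier defined by $\partial_y\varphi+\lambda\partial_yg_I=0$ stays positive. Hence $\psi(u,p)$ attains the infimum, and $F$ is $C^k$ near $(u_0,p_0)$.

There are finitely many splittings. So the parameters are covered by countably many closed sets $\{p\in\overline{O'}:\min_UF(\cdot,p)=v(p)\}$, where $U$ and $O'$ are rational balls and $F$ is $C^k$ near $2U\times\overline{O'}$. By Baire's theorem one of these sets contains a closed ball. ∎

Note that $\nabla_xF=0$ on $\Sigma(p)$. For finite $k$, fix a concave modulus of continuity $\omega$ of the $k$-th derivatives of $F$ on $2U\times\overline O$, with $\omega(t)\ge t$. The next result is a quantitative, two-sided form of the alternative in Theorem 3.2.

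**Proposition 3.4.** *Let $k<\infty$, $p\in O$, $\bar x\in\Sigma(p)$ and $w\in\mathbb R^d$. Write $F(x,t)=F(x,p+tw)$ and $v(t)=v(p+tw)$. There are an integer $C$ and a polynomial $Q$, with coefficients bounded by $C$, such that one of the following holds for all $0<|t|\le1/C$.*

(A) *$\deg Q<k$ and $|v(t)-Q(t)|\le C|t|^{k-1}\omega(|t|)$.*

(B$_l$) *Here $2\le l\le k$, $\deg Q<l$, and*
$$F(x,t)\ge Q(t)-C|t|^{l-1}\big(|t|+|x-\bar x|\big)^{1/C}\qquad(x\in U), \tag{6}$$
$$v(t)\le Q(t)-\tfrac12|t|^l\,\omega(|t|)^{-1/(k+1)}. \tag{7}$$

*Proof.* *Step 1: frames.* A *frame* consists of a polynomial curve $\xi$ with $\xi(0)=\bar x$ and a square polynomial matrix $L$ with $L(0)=0$, invertible for $t\ne0$. Put $H(\zeta,t)=F(\xi(t)+L(t)\zeta,t)$.

The *level* $l$ of the frame is the first power of $t$ whose Taylor coefficient $\Pi(\zeta)$ is not constant. If there is none up to order $k$, we put $l=k$ and let $\Pi$ be the constant coefficient of $t^k$. Let $Q$ collect the lower terms. Since $\nabla_xF(\bar x,0)=0$, we have $l\ge2$.

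As $\omega(st)\le s\,\omega(t)$ for $s\ge1$, Taylor's formula gives
$$|H(\zeta,t)-Q(t)-t^l\Pi(\zeta)|\le C(1+|\zeta|)^{k+1}|t|^l\omega(|t|) \tag{8}$$
when $(1+|\zeta|)|t|$ is small. For bounded $\zeta$,
$$\nabla_\zeta H(\zeta,t)-t^l\nabla\Pi(\zeta)=\begin{cases}O(|t|^{l+1}),&l<k,\\ O(|t|^k\omega(|t|)),&l=k.\end{cases} \tag{9}$$
The polynomial $\Pi$ is convex. If $l$ is odd, then $-\Pi$ is convex too, so $\Pi$ is affine.

Start with $\xi=\bar x$ and $L=tI$. Whenever $\Pi$ has a minimizer $\zeta^*$, replace $\xi$ by $\xi+L\zeta^*$, so that $0$ is a minimizer. If moreover $l<k$, then $l$ is even. In that case take $\pi$ from Lemma 2.2(ii) and replace $L$ by $L\,(t\pi+I-\pi)$. Since $\Pi=\Pi\circ\pi$, the new level exceeds $l$.

After finitely many steps, either $l=k$ and $\nabla\Pi(0)=0$, or $\Pi(\zeta+sz)\equiv\Pi(\zeta)-s$ for some $z$.

*Step 2: location of good points.* Choose $C_0$ so that $|\xi(t)+L(t)\zeta-\bar x|\le C_0|t|$ for all the frames just constructed, all $|\zeta|\le1$ and all small $t$. Call $x\in2U$ *good at $t$* if $F(x,t)\le F(x',t)$ whenever $|x'-\bar x|\le C_0|t|$. Put
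$$\rho=|t|+|x-\bar x|,\qquad e=L(t)^{-1}(x-\xi(t)).$$
We claim that for each frame there are $C,\theta>0$ such that every good point satisfies
$$|t|\,|e|\le C\rho^\theta. \tag{10}$$

This is clear for the first frame, and recentring preserves it. Consider a step in which $L$ is changed. If $\pi e\ne0$, let $\tau=\min(1,|\pi e|/2)$ and $\zeta=\tau\,\pi e/|\pi e|$. Since $x$ is good, convexity gives $\nabla_\zeta H(\zeta,t)\cdot(e-\zeta)\le0$. As $l$ is even, (9) and (10) imply
$$\nabla\Pi(\zeta)\cdot(e-\zeta)\le C\rho^\theta.$$
By convexity and Lemma 2.2(ii), the left side is at least
$$\frac{|\pi e|-\tau}{\tau}\big(\Pi(\zeta)-\Pi(0)\big)\ge\frac c2\,\tau^{k-1}|\pi e|.$$
Since $\rho$ is bounded, it follows that $|\pi e|\le C\rho^{\theta/k}$. The new coordinate vector is $t^{-1}\pi e+(I-\pi)e$, which proves (10) for the next frame.

*Step 3: conclusion.* In the last frame, every good point satisfies
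$$F(x,t)\ge H(0,t)-C\,|\nabla_\zeta H(0,t)|\,|t|^{-1}\rho^\theta. \tag{11}$$
Suppose that $l=k$ and $\nabla\Pi(0)=0$. Apply (11) to $x\in\Sigma(p+tw)$. With (8), (9) and $v(t)\le H(0,t)$, this gives (A).

In the other case, (11) gives (6) for good points. An arbitrary $x\in U$ can be replaced by a minimizer of $F(\cdot,t)$ on $\{x\}\cup\overline B(\bar x,C_0|t|)$. That point is good, has no larger value, and has $\rho$ larger by at most a constant factor. So (6) holds on $U$.

Finally, use (8) at $\zeta=\operatorname{sign}(t^l)\,\omega(|t|)^{-1/(k+1)}z$. The error is $O(|t|^l)$, and (7) follows for small $t$. ∎

**Theorem 3.5.** *Under Hypothesis 2.1, the optimal value $v$ is of class $C^{k-1}$ on a dense open subset of $V$.*

*Proof.* It suffices to find an open set of smoothness inside the ball $O$ of Proposition 3.3.

*Part I: $k<\infty$.* Fix $w\ne0$ and a closed ball $K\subset O$. For large integers $C$, let $A_C$ be the set of $p\in K$ at which (A) holds with the constant $C$ for some $Q$. Define $B_{C,l}$ in the same way from (B$_l$), for some $\bar x\in\Sigma(p)$ and some $Q$. These sets are closed, because $\bar x$ and $Q$ range over compact sets. They cover $K$ by Proposition 3.4.

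We claim that $B_{C,l}$ has empty interior. Otherwise it contains a segment parallel to $w$, which we identify with an open interval $J$. For each $s\in J$ choose $\bar x_s$ and $Q_s$ as in (B$_l$). By (6) and (7),
$$v(s+t)=Q_s(t)+O(|t|^{l-1})$$
uniformly in $s$. The difference quotients of order $l-1$ are thus bounded, so $v^{(l-2)}$ is Lipschitz on $J$. For almost every $s$ we then have
$$v(s+t)=P_s(t)+o(|t|^{l-1}),\qquad P_s(t)=\sum_{i<l}\frac{v^{(i)}(s)}{i!}\,t^i.$$
The polynomials $P_s$ and $Q_s$ can differ only in the coefficient of $t^{l-1}$.

The set $\{(s,\bar x_s):s\in J\}$ has at most countably many isolated points. For every other $s$ there are nonzero $t_\nu\to0$ with $\bar x_{s+t_\nu}\to\bar x_s$. Taking $x=\bar x_{s+t_\nu}$ in (6), and using (7), we obtain
$$v(s+t_\nu)=Q_s(t_\nu)+o(|t_\nu|^{l-1}).$$
Hence $Q_s=P_s$ for almost every $s$, and (7) becomes
$$v(s+t)-\sum_{i<l}\frac{v^{(i)}(s)}{i!}\,t^i\le-\tfrac12|t|^l\omega(|t|)^{-1/(k+1)}.$$
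Convolve in $s$ with a smooth probability density of small support. The same inequality then holds for a $C^\infty$ function, whose Taylor remainder is $O(|t|^l)$. This contradicts $\omega(|t|)\to0$ and proves the claim.

By Baire's theorem some $A_C$ contains a ball. Repeat the argument on successively smaller balls for each nonzero $w\in\{0,\dots,k-1\}^d$. Lemma 2.3 shows that $v$ is $C^{k-1}$ on the last ball.

*Part II: $k=\infty$.* We use a stratification of the kind introduced by Morse [15]. Call a subset of $\mathbb R^r\times\mathbb R^d$ *thick* if its projection to $\mathbb R^d$ has an interior point.

Let $G(x,p)$ be a $C^\infty$ map vanishing on a thick compact set $Z$. We claim that there are a $C^\infty$ map $\sigma(u,p)$, $u\in\mathbb R^{r'}$, defined near a thick compact set $Z'$, such that $(\sigma(u,p),p)\in Z$ on $Z'$ and all derivatives of $G(\sigma(u,p),p)$ vanish on $Z'$.

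We use induction on $r$. If the points of $Z$ where all derivatives of $G$ vanish form a thick set, take $\sigma(u,p)=u$. Any other point of $Z$ lies on a hypersurface $\{h=0,\nabla h\ne0\}$, where $h$ is a partial derivative, possibly of order zero, of a component of $G$.

The points of such a hypersurface with $\nabla_xh=0$ are critical for its projection to $\mathbb R^d$. By Sard's theorem they project onto a $\sigma$-compact null set, which is meagre. The remaining points are covered by countably many compact pieces of smooth graphs $x_i=\psi(x',p)$. By Baire's theorem one of these pieces meets $Z$ in a thick set, which cannot happen if $r=0$. Restrict $G$ to that graph and apply the induction hypothesis. This proves the claim.

Apply the claim to $G=\nabla_xF$ and the graph of $\Sigma$. For $(u,p)\in Z'$ and $q$ near $p$, convexity gives
$$0\le F(\sigma(u,q),q)-v(q)\le\operatorname{diam}(2U)\,|G(\sigma(u,q),q)|\le C_j|q-p|^{j+1}$$
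for every $j$, uniformly on $Z'$. By Lemma 2.3, $v$ is $C^\infty$ on the interior of the projection of $Z'$. ∎

We return to the vector program. Where $v(T,\cdot)$ is differentiable, we call $\Lambda(T,p)=\partial_pv(T,p)$ the *scalar Lagrange premultiplier*. It plays the role of the map $T\Psi$ in [8].

**Theorem 3.6.** *Suppose that $(1_p)$ satisfies Hypothesis 2.1 with $k\ge3$. There is a dense open set $\Omega\subset\mathcal T\times V$ on which the following statements hold.*

(i) *The maps $\Phi$ and $\Lambda$ are single-valued and of class $C^{k-2}$. In particular, $\Phi(T,\cdot)$ and $\Lambda(T,\cdot)$ are tangentially regular.*

(ii) *Every $T$-optimal solution $x$ has a multiplier $\lambda$ with $\Lambda(T,p)=T\partial_pf(x,p)+\lambda\,\partial_pg(x,p)$.*

(iii) *If $\Phi(T,p)=\{y\}$, then for every $q\in\mathbb R^d$,*
$$D\Phi(T,\cdot)(p,y)(q)=C\Phi(T,\cdot)(p,y)(q)=\partial_T\big[\Lambda(T,p)q\big]\in Y^{**}=Y. \tag{12}$$
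*This identity can be differentiated $k-3$ more times.*

*Moreover, $\{p:(T,p)\in\Omega\}$ is dense in $V$ for a residual set of weights $T$. For every $T$, the map $\Lambda(T,\cdot)$ is $C^{k-2}$ on a dense open subset of $V$.*

*Proof.* Let $\Omega$ be the set given by Theorem 3.5 for the parameter $(T,p)$. If $x$ is $T$-optimal, then $v(T',p)\le T'f(x,p)$ for all $T'$, with equality at $T'=T$. Thus $f(x,p)=\partial_Tv(T,p)$ on $\Omega$. This proves (i), and (iii) follows from the symmetry of the mixed derivatives of $v$.

By (1), for each solution $x$ the form $\Lambda(T,p)$ is dominated by the support function of the compact convex set $\{T\partial_pf(x,p)+\lambda\partial_pg(x,p):\lambda\in\mathcal M(T,p)\}$. It therefore belongs to that set, which is (ii).

The last two assertions follow from the Kuratowski–Ulam theorem and from Theorem 3.5 with $T$ fixed. ∎

**Remark 3.7.** Let $f$ be independent of $p$, and let $g(x,p)=g_0(x)-p$. On $\Omega$, formula (1) shows that the multiplier is unique, $\lambda=-\Lambda$. Then (12) takes the classical form
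$$D\Phi=G\,\partial_pg,\qquad G=\partial_T\lambda.$$
Since $\lambda$ is homogeneous of degree one in $T$, the vector multiplier $G$ satisfies $TG=\lambda$. For $m=1$ and $T=1$ we recover the scalar envelope theorem.

**Corollary 3.8.**

(i) *Let $K\subset\mathbb R^{n+d}$ be a compact convex body with $C^k$ boundary. The boundary of its projection to $\mathbb R^d$ is a $C^{k-1}$ hypersurface on a dense relatively open subset.*

(ii) *Let $Y_+=\mathbb R^m_+$. Suppose that the $f_i$ and $g_i$ are $C^k$ and convex in $x$, that Slater's condition holds, and that the feasible sets are bounded. Then the frontier*
$$\{(p,y):y\in\partial\big(\{f(x,p):g(x,p)\le0\}+Y_+\big)\}$$
*is a $C^{k-1}$ hypersurface on a dense relatively open subset.*

*Proof.* Statement (i). Place $0$ in the interior of $K$, and let $\gamma$ be its gauge. The gauge of the projection is $\min_x\gamma(x,p)$. Apply Theorem 3.5 on $\mathbb R^d\setminus\{0\}$. By homogeneity the set of smoothness is a cone, and the gradient does not vanish on it.

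Statement (ii). The frontier is the zero set of
$$\psi(p,y)=\min\{s:f_i(x,p)-y_i\le s\ \ (1\le i\le m),\ g(x,p)\le0\}.$$
Apply Theorem 3.5 and use $\psi(p,y+s\mathbf 1)=\psi(p,y)-s$. ∎

We finish with two examples. The first shows that convexity cannot be dropped from Theorem 3.5.

**Example 3.9.** We adapt Schoenberg's curve [17]. Let $\chi:\mathbb R\to[0,1]$ be $C^\infty$ and $2$-periodic, equal to $0$ on $[0,\frac13]$ and to $1$ on $[\frac23,1]$. Let $(p_i)_{i\ge0}$ be dense in $(0,1)$, and put
$$\varphi(x,p)=\sum_{i\ge0}3^{-i^2}\chi(3^ix)(p-p_i).$$
This function is $C^\infty$. For $x=\sum_i2a_i3^{-i-1}$ with $a_i\in\{0,1\}$, we have $\chi(3^ix)=a_i$. Hence the minimum over $0\le x\le1$ is $\sum_i3^{-i^2}\min(0,p-p_i)$, which is not differentiable at any $p_i$.

The second example shows that Theorems 3.5 and 3.6 are sharp for even $k$. We do not know whether they are sharp for odd $k$. The construction borrows the corrugations of Nash [16].

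**Example 3.10.** *For every even $k\ge2$ there is an unconstrained program with $n=3$, $m=2$, $d=1$ and $Y_+=\mathbb R^2_+$, satisfying Hypothesis 2.1, such that for every $T\in\mathcal T$:*

(i) *$v(T,\cdot)$ is $C^k$ on no interval, and $\Phi(T,\cdot)$ is $C^{k-1}$ on no interval;*

(ii) *if $k=2$, then $\Phi(T,\cdot)$ is nowhere tangentially regular.*

*Stages.* Identify $\mathbb R^2$ with $\mathbb C$, and put $u_0(y)=-\frac32y^k/k!$. A *stage* consists of smooth functions $u(y)$, $X(y)\in\mathbb C$ and $F(x,y)$ with these properties.

- The functions $u-u_0$ and $X(y)-y$ are $1$-periodic, and $F-u_0$ is invariant under $(x,y)\mapsto(x+1,y+1)$.
- We have $|X'|\ge1$, and $\kappa:=-u^{(k)}$ takes values in $(1,2)$.
- The function $F$ is convex in $x$, and near the curve $x=X(y)$ it equals
$$M(x,y)=u(y)+\frac{\kappa(y)}{k!}\left|\frac{x-X(y)}{X'(y)}\right|^k.$$

Then $\min_xF(x,y)=u(y)$. The initial stage has $u=u_0$, $X(y)=y$ and $F=M$.

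*One step.* Fix a stage, a point $y^*$, a sign $\pm$ and $0<\eta\le\eta_0$. Let $\Delta>0$ be small, with $1/(2\pi\Delta)$ an integer. Below, $c$, $C$ and $\eta_0$ depend only on $k$, while $O(\Delta)$ may depend on the stage. Put
$$\theta=\frac{y-y^*}{\Delta},\qquad b(\theta)=i\eta\sin\theta-\frac{\eta^2}{8}\sin2\theta,$$
$$\widetilde X=X+\Delta X'b(\theta),\qquad \widetilde u=u\mp(-1)^{k/2}\eta\Delta^k(\kappa-1)(2-\kappa)\cos\theta.$$
Since $|1+b'(\theta)|^2\ge1+\eta^2/2$, for small $\Delta$ we have
$$|\widetilde X'|^2\ge(1+\eta^2/4)|X'|^2,\qquad \widetilde\kappa=\kappa\pm\eta(\kappa-1)(2-\kappa)\cos\theta+O(\Delta)\in(1,2). \tag{13}$$

Let $\widetilde M$ be the corresponding model, and let $\zeta=(x-X)/(\Delta X')$. Fix a smooth cutoff $\beta$, equal to $1$ on $|\zeta|\le1$ and supported in $|\zeta|\le2$. For small $\Delta$, $F=M$ near the tube $E=\{|\zeta|\le2\}$. Define
$$\widetilde F=F+\beta(\zeta)(\widetilde M-M).$$
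We have $\widetilde M-M=\Delta^kR$, where
$$R=\frac{\widetilde u-u}{\Delta^k}+\frac1{k!}\left(\widetilde\kappa\,\Big|\frac{X'}{\widetilde X'}\Big|^k|\zeta-b(\theta)|^k-\kappa|\zeta|^k\right).$$
As $k$ is even, $R$ is a smooth function of $(\zeta,\theta,y,\Delta)$, periodic in $\theta$ and $y$. On $E$, its derivatives in $(\zeta,\theta)$ of order at most $k$ are bounded by $C\eta+O(\Delta)$.

In these variables, $\partial_y=\Delta^{-1}(\partial_\theta-\partial_{\operatorname{Re}\zeta})$ plus a vector field with bounded smooth coefficients, and an $x$-derivative contributes a factor $(\Delta|X'|)^{-1}$. So the derivatives of $\widetilde F-F$ of order $k$ are at most $C\eta$, and those of lower order are $O(\Delta)$.

On $1\le|\zeta|\le2$, the $\zeta$-Hessian of $\Delta^{-k}M$ is at least $cI$. Hence $\widetilde F$ is convex in $x$ if $\eta_0$ is small. It equals $\widetilde M$ near the new curve $\zeta=b(\theta)$, so we have a new stage.

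On the curve $x=X(y)$ we have $\partial_y^kM=u^{(k)}+\kappa=0$, and the other derivatives of order $k$ are at most $C/|X'|$. Therefore, for small $\Delta$,
$$|D^kF|+|D^k\widetilde F|\le C\big(\eta+1/\min|X'|\big)\quad\text{on }E. \tag{14}$$

We also record a bound for joint convexity. Put $a=\Delta^{k-2}\min(1,|\zeta-b(\theta)|)^{k-2}$. The formulas for $\widetilde M$ and $R$ give, on $E$,
$$\partial_x^2\widetilde F\ge\frac{ca}{|X'|^2}I,\qquad|\partial_x\partial_y\widetilde F|\le\frac{Ca}{|X'|},\qquad|\partial_y^2(\widetilde F-u)|\le C. \tag{15}$$

*The limit.* Iterate with $\eta_i=\eta_0/\sqrt i$. Choose $\Delta_i$ so small that the tubes $E_i$ are nested and the $i$-th step changes the derivatives of $F$ and $u$ of order less than $k$ by at most $2^{-i}$. Since $\sum\eta_i^2=\infty$, (13) gives $\min|X_i'|\to\infty$.

Later steps do not change $F_i$ outside $E_i$. Inside $E_i$, (14) applies at the last step that affects a given point. Hence $(D^kF_i)$ is uniformly Cauchy, and $F_i$ converges to a $C^k$ function $F$. Moreover, $\min_xF=u:=\lim u_i$.

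The functions $u_i''-u_0''$ are uniformly bounded, and the initial $F-u_0$ is jointly convex. By (15), for a large constant $C$ the function
$$\varphi(x,y)=F(x,y)-u_0(y)+Cy^2$$
is jointly convex. Its marginal $W=u-u_0+Cy^2$ has a bi-Lipschitz derivative, after enlarging $C$ if necessary.

It remains to choose the signs and points. Enumerate the rational intervals, and in each one in turn choose $y^*$. Perform steps with sign $+$ until $\kappa(y^*)>7/4$, and then with sign $-$ until $\kappa(y^*)<5/4$. Both phases end, by (13) and $\sum\eta_i=\infty$, provided each $\Delta_i$ is small enough.

At the end of each phase, record a $k$-th difference quotient of $u_i$ inside the interval, respectively below $-7/4$ and above $-5/4$. Choose all later $\Delta_i$ so small that these strict inequalities persist in the limit. Then $W$ is $C^k$ on no interval. If $k=2$, then $W'$ is nowhere strictly differentiable.

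*The program.* Take decision variables $(x,y)\in\mathbb R^3$ and
$$f(x,y,p)=\big(\varphi(x,y)-py,\ y\big).$$
The $T$-optimal solutions form a nonempty bounded set, and they all have $y=(W')^{-1}(p-T_2/T_1)$. This is the second component of the locally Lipschitz map $\Phi(T,\cdot)$, and it also equals $-\partial_pv(T,p)/T_1$. It is bi-Lipschitz and $C^{k-1}$ on no interval, which gives (i). For $k=2$ it is nowhere strictly differentiable, which gives (ii) by Subsection 2.2. ∎
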